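# Learning Monotone Read-Once Formulas by Splitting the Top Gate

Claude

*Autonomous unpublished manuscript*

## Abstract

Hellerstein and Karpinski proved that monotone read-once formulas on $n$ variables can be learned exactly in time $O(n^3)$ with $O(n^3)$ membership queries [HK]. We give a short, self-contained proof. Take one maxterm and find a minterm through each of its variables greedily, always scanning the variables in the same order. The intersections of these minterms reveal the top gate and supply membership oracles for the two formulas it joins, so we can recurse. The proof needs no graph, no test on pairs of variables, and no argument that all relevant variables have been found. Reusing the minterms lowers both bounds to $O(n^2)$.

## 1. Introduction

Let $V$ be a set of $n$ variables. A *monotone read-once formula* is a formula of AND and OR gates in which no variable occurs twice. Some variables of $V$ may be absent, and the learner is not told which. A *membership query* asks for the value of the formula on an assignment of the learner's choice. The task is to output an equivalent read-once formula.

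How much structure theory does this task require? Hellerstein and Karpinski solved it in time $O(n^3)$ with $O(n^3)$ queries [HK, Theorem 5]. Their proof has three parts. They decide, for each pair of variables found, whether the pair lies in a common minterm. They show, by an induction on P4-free graphs, that their search misses no relevant variable. Finally, they recover the formula from the resulting graph, using results of Karchmer et al. [KLNSW] and Seinsche [S]. Angluin, Hellerstein and Karpinski reduced the number of queries to $O(n^2)$ [AHK]. Their proof, like the exposition by Golumbic and Gurvich [GG], still finds the relevant variables, classifies the pairs, and then reconstructs the tree. An unpublished $O(n^2)$ time algorithm of Dahlhaus, which we have not seen, is reported in [GG].

In this paper we replace all three parts with one recursive step. It rests on the following observation. A greedy search for a minterm of $g\wedge h$ treats $g$ and $h$ independently. If we repeat the search in the same order, changing the starting set only inside $g$, then the same minterm of $h$ appears every time, and we can isolate it by taking an intersection.

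Several ingredients are borrowed. The greedy search goes back to Valiant [V], and its use to find a minterm through a given variable of a maxterm is Step 4a of the algorithms in [HK]. Splitting an OR according to which minterms overlap is the reconstruction rule of [KLNSW], where it is applied to the whole minterm graph. What we add is that, once the scanning order is fixed, the minterms obtained from a single maxterm suffice to split either kind of gate.

Section 2 describes these minterms. Section 3 presents the algorithm and completes the proof of the theorem of [HK]. Section 4, which is not needed for that theorem, improves the bounds. None of our proofs relies on a cited result.

## 2. Preliminaries

We identify an assignment with the set of variables it sets to 1, and use the same letter for a formula and its function $2^V\to\{0,1\}$. The two queries $\emptyset$ and $V$ detect a constant target, so from now on *formula* means a monotone read-once formula without constants. Let $V_f$ be the set of variables occurring in $f$. Whenever we write $g\wedge h$ or $g\vee h$, the sets $V_g$ and $V_h$ are disjoint.

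A *minterm* of $f$ is a minimal set $S$ with $f(S)=1$. A *maxterm* is a minimal set $T$ with $f(V-T)=0$. Both are nonempty subsets of $V_f$.

Let $f[A\leftarrow b]$ be the function on $2^V$ obtained by fixing the variables of $A$ to the value $b$. Fixing a minterm of $h$ to 1, or a maxterm of $h$ to 0, makes $h$ constant and does not affect $g$. Hence

$$
\begin{aligned}
(g\wedge h)[S\leftarrow 1]&=g &&\text{for every minterm } S \text{ of } h,\\
(g\vee h)[T\leftarrow 0]&=g &&\text{for every maxterm } T \text{ of } h.
\end{aligned}
\tag{1}
$$

Fix an order on $V$ once and for all. For a set $W$ with $f(W)=1$, we use the following *scan*.

```
Findmin(f, W)
   S := W
   for each x in W, in the fixed order:
       if f(S - {x}) = 1 then S := S - {x}
   return S
```

The output $S$ is a minterm. Indeed $f(S)=1$, and each $x\in S$ was kept because $f$ vanished on a superset of $S-\{x\}$. Let Findmax$(f)$ be the same scan, started from $V$, for the monotone function $X\mapsto 1-f(V-X)$. It returns a maxterm of $f$.

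Let $T$ be a maxterm of $f$. For $u\in T$, put $W_u=(V-T)\cup\{u\}$. The minimality of $T$ gives $f(W_u)=1$, so we may define

$$S_u=\mathrm{Findmin}(f,W_u).$$

We call the family $(S_u)_{u\in T}$ the *fan* of $(f,T)$. Its *core* is the set $\left(\bigcap_{u\in T}S_u\right)-T$.

**Lemma 1:** Let $T$ be a maxterm of $f$.

(a) If $f=g\vee h$, then $T_g=T\cap V_g$ and $T_h=T\cap V_h$ are maxterms of $g$ and $h$. The fan of $(f,T)$ consists of the fan of $(g,T_g)$ together with the fan of $(h,T_h)$.

(b) If $f=g\wedge h$ and $g(V-T)=0$, then $T$ is a maxterm of $g$. The fan of $(f,T)$ is obtained from the fan of $(g,T)$ by adding one and the same minterm $M$ of $h$ to every member.

**Proof:** (a) The set $T$ is minimal subject to $g(V-T)=0$ and $h(V-T)=0$. These conditions concern disjoint sets of variables, so $T_g$ and $T_h$ are maxterms. If $u\in T_g$, then $h$ vanishes on $W_u$ and on all its subsets. Thus $f$ and $g$ give the same answers throughout the scan of $W_u$. That scan depends only on $W_u\cap V_g=(V_g-T_g)\cup\{u\}$, so it returns the member indexed by $u$ in the fan of $(g,T_g)$. The case $u\in T_h$ is symmetric.

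(b) Since $f$ vanishes wherever $g$ does, $T$ is minimal for $g$ as well. In particular $T\subseteq V_g$. During the scan of $W_u$, both $g$ and $h$ equal 1 on the current set. So a variable of $V_g$ is deleted exactly when $g$ stays 1, a variable of $V_h$ is deleted exactly when $h$ stays 1, and every other variable is deleted. Therefore

$$S_u=\mathrm{Findmin}(g,W_u)\cup\mathrm{Findmin}(h,W_u).$$

Every $W_u$ contains all of $V_h$, so the second set is $M=\mathrm{Findmin}(h,V)$ for every $u$. □

## 3. Learning by Splitting the Top Gate

We first present the algorithm, then show that each of its steps splits the formula correctly, and finally count queries and time.

### 3.1. The algorithm

```
Learn(f)
1.  T := Findmax(f)
    for each u in T:  S_u := Findmin(f, (V - T) ∪ {u})       /the fan/

2.  choose any t in T
    C := (intersection of all the S_u) - T                    /the core/
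    U := {u in T : S_u meets S_t}

3a. if C ≠ ∅ then                                             /top gate is AND/
        return Learn(f[C ← 1]) ∧ Learn(f[S_t - C ← 1])
3b. else if |T| > 1 then                                      /top gate is OR/
        return Learn(f[T - U ← 0]) ∨ Learn(f[U ← 0])
3c. else return t                                             /f is a variable/
```

For example, take $f=(a\vee(b\wedge c))\wedge(d\vee e)$ with the alphabetical order. Step 1 finds $T=\{d,e\}$, $S_d=\{b,c,d\}$ and $S_e=\{b,c,e\}$. The core is $\{b,c\}$, and Step 3a recurses on $d\vee e$ and on $a\vee(b\wedge c)$.

### 3.2. Correctness and running time

**Lemma 2:** If $f$ is a variable, Learn$(f)$ returns it. Otherwise, the inputs of the top gate can be grouped into two formulas $g$ and $h$ such that Learn$(f)$ calls itself on $g$ and $h$ and joins the results by that gate.

**Proof:** If $f$ is a variable, that variable is $t$ and $T=S_t=\{t\}$. The core is empty and Step 3c returns $t$. If the top gate is OR, then by Lemma 1(a) the fan has two disjoint members. The core is again empty, $|T|>1$, and Step 3b is taken. These facts about the core hold for every choice of maxterm.

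*The AND split.* Suppose the top gate is AND. Write $f$ as a conjunction of at least two formulas, each a variable or an OR. One of them, $g$, vanishes on $V-T$. Let $h$ be the conjunction of the others. We have just seen that the fan of $(g,T)$ has empty core, so Lemma 1(b) gives $C=M$. Thus, whatever the maxterm, the core is nonempty and Step 3a is taken. Moreover, $C$ is a minterm of $h$ and $S_t-C$ is a minterm of $g$. By (1), the two calls are on $g$ and $h$.

*The OR split.* Suppose the top gate is OR. Write $f$ as a disjunction of at least two formulas, each a variable or an AND. Let $g$ be the one containing $t$, let $h$ be the disjunction of the others, and apply Lemma 1(a). The sets $S_u$ with $u\in T_g$ form a fan of $g$, so they share a variable: $t$ itself if $g$ is a variable, and any element of their nonempty core if $g$ is an AND. The sets $S_u$ with $u\in T_h$ lie in $V_h$, so they miss $S_t$. Hence $U=T_g$ and $T-U=T_h$. By (1), the two calls are on $g$ and $h$. □

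By Lemma 2 and induction on $|V_f|$, Learn$(f)$ returns the formula $f$, up to the order and grouping of the inputs of its gates, after $2|V_f|-1<2n$ calls in all.

Each call concerns the target with some variables fixed. It keeps these values in an array of length $n$, so that each of its queries is one query to the target. A scan makes at most $n$ queries, and consecutive queries differ in at most two positions. It therefore takes time $O(n)$, an oracle call counting as one step as in [HK]. A call performs at most $n+1$ scans, and computes $C$ and $U$ from bit vectors in time $O(n^2)$. So each call costs $O(n^2)$ queries and time, and we have proved the theorem of Hellerstein and Karpinski.

**Theorem 1:** A deterministic algorithm exactly learns every monotone read-once formula over $n$ variables from $O(n^3)$ membership queries, in time $O(n^3)$.

## 4. Extensions and open problems

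Lemma 1 shows that most calls need not compute a fan at all. This recovers the query bound of [AHK] and the time bound attributed to Dahlhaus.

**Theorem 2:** Learn can be implemented with at most $2n^2$ queries and in time $O(n^2)$. In particular, its time is $O(n^3)$ even if each query is charged $n$ steps.

**Proof:** Lemma 2 holds for any maxterm, so a call may skip Step 1 if it is handed a maxterm and its fan. By Lemma 1 and the proof of Lemma 2, Step 3b can hand $(S_u)_{u\in U}$ to its first call and $(S_u)_{u\in T-U}$ to its second. Step 3a can hand $(S_u-C)_{u\in T}$ to its first call. Then only the initial call and the second call of each Step 3a execute Step 1.

The calls whose formulas contain a given variable $u$ form a chain. Once $u$ belongs to the maxterm of one of them, every later one inherits a maxterm containing $u$. Hence the maxterms computed in Step 1 are pairwise disjoint. There are therefore at most $n$ scans for maxterms and at most $n$ scans for minterms, which gives the query bound.

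For the time bound, store with each new fan the number $c(x)$ of its members that contain $x$, for every $x\in V$. This costs $O(n^2)$ in all, and $c(x)$ remains correct in every inherited fan in which $x$ occurs. Then $C=\{x\in S_t-T: c(x)=|T|\}$.

The set $U$ is needed only in Step 3b. There, a variable of $S_t$ lies only in members indexed by $U$, and some variable of $S_t$ lies in all of them. So $U=\{u\in T: x\in S_u\}$ for any $x\in S_t$ with largest $c(x)$.

Each call can thus find its split and form both partial assignments in time $O(n)$. It then passes the bit vectors $S_u$ by reference, in Step 3a deleting $C$ from them in place. These deletions cost $O(n^2)$ in all, because at most $n$ vectors are ever created and each bit is cleared at most once. □

Formulas of the form $x_1\wedge(x_2\vee(x_3\wedge\cdots))$ give $n!/2$ different functions as the variables are permuted, so $\Omega(n\log n)$ queries are necessary. We do not know whether that many suffice.

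## 5. Summary

Table 1 compares the proofs and the bounds they give.

| | Queries | Time | What must be proved |
|---|---|---|---|
| [HK] | $O(n^3)$ | $O(n^3)$ | All variables are found; pairs are classified correctly; the pairs determine the tree |
| [AHK] | $O(n^2)$ | $O(n^3)$ | The same three statements |
| Theorem 1 | $O(n^3)$ | $O(n^3)$ | One fan splits the top gate |
| Theorem 2 | $O(n^2)$ | $O(n^2)$ | The same, with fans reused |

Table 1: Learning Monotone Read-Once Formulas from Membership Queries
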